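# Root-n Inference for the Optimal Value of Individualized Asset Allocation: The Sharp Sparsity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a high-dimensional decision model can be while still allowing root-$n$ inference on its optimal value. For a continuous action discretized into $L$ levels, with $s$ free coefficients and $n$ observed outcomes, Ding, Li and Song proved a central limit theorem when $Ls^2\ll n^{1/2}$. Evaluating a learned rule cannot work beyond $s=n^{1/2}$, where the worst-case regret of every rule reaches the size of the standard error. We propose a COrrection for REgret (CORE) that passes this barrier. We assume Gaussian errors, a recoverable sparsity structure, sub-exponential characteristics, a linear margin condition and a bounded number of nearly optimal action effects. CORE then obeys the same central limit theorem, with the same variance, whenever $s\ll\min\{n,(nN^2)^{1/5}\}$, where $N$ is the size of the unlabeled testing sample. The range is $s\ll n^{3/5}$ for $N\asymp n$ and $s\ll n$ for $N\ge n^2$. Minimax lower bounds show that these exponents cannot be improved.

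## 1 Introduction

Individualized advice is costly to build. Before tailoring a dose to a patient or a portfolio to a household, one would like to know how much the best possible tailoring can deliver. This quantity is the optimal value.

In asset allocation, the action is the share of wealth held in stocks. Ding, Li and Song (2022) discretize this share and fit the value function by a folded concave regression called DROVE. Their Theorem 3.3 gives a normal limit for the estimated optimal value when $s=o(n^{\delta_1})$, $L=o(n^{\delta_2})$ and $2\delta_1+\delta_2<1/2$. The model must therefore have fewer than $n^{1/4}$ free coefficients.

In this study, we find the largest polynomial growth of $s$ for which such a theorem can hold. It depends on the tails of the characteristics and on the size of the testing sample, although that sample contains no outcomes.

### Related Literature

Methodologically, the closest works concern inference on optimal treatment rules. Zhu, Zeng and Song (2019) treat high-dimensional Q-learning. Luedtke and van der Laan (2016) and Shi, Lu and Song (2020) allow tied treatments, under conditions that make the regret of the learned rules $o_p(n^{-1/2})$. Chen, Chen and Gao (2025) require a uniform regression error of $o_p(n^{-1/4})$. Theorem 3.3 of Whitehouse et al. (2026) requires an $L^2$ error of $o_p(n^{-3/8})$ under a linear margin condition. The last four papers allow nonparametric models. In our model the regression error is of order $\sqrt{s/n}$, and none of their conditions reaches beyond $s=n^{1/2}$.

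In linear bandits, Kong, Valiant and Brunskill (2020) showed that the optimal value can be easier to estimate than the optimal rule when the characteristics are Gaussian. Lee et al. (2023) extended this to distributions with known moments by polynomial approximation, with a sample size exponential in the inverse accuracy. These results concern estimation error and do not give root-$n$ inference.

Theoretically, we draw on the estimation of nonsmooth functionals by approximation and moment matching (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). We also use unbiased estimation of entire functions of a normal mean (Kolmogorov, 1950; Stefanski, 1989; Zhou and Li, 2019). Koltchinskii and Zhilova (2021) and Zhou and Li (2019) pass dimension $n^{1/2}$ for known functionals of smoothness greater than two. Our functional depends on an unknown distribution and need not be differentiable.

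### Main Challenges and Our Contributions

When $s\gg n^{1/2}$, the regret of the fitted rule must itself be estimated. It comes from individuals whose best actions are closer than the fitted model can resolve. We contribute the following.

First, under coordinatewise tail bounds like those of Ding et al., we extend the central limit theorem to $s\ll n^{1/2}$. The argument is standard, but we also prove that no estimator can do better under those tail bounds.

Second, and mainly, we pass $n^{1/2}$ when linear combinations of the characteristics are sub-exponential. Their distribution is unknown and need not be smooth, and exact ties between actions are allowed.

Third, we prove matching lower bounds. In the setting of the abstract, with a well-conditioned design, the results are as follows. Throughout, $\ll$ means smaller by a positive power of $n$.

| Result | Range of root-$n$ inference | Optimal exponent |
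|---|---|---|
| Ding et al., Theorem 3.3 | $s\ll n^{1/4}L^{-1/2}$ | no |
| Coordinatewise tails only | $s\ll n^{1/2}$ | yes |
| Sub-exponential tails, $N\asymp n$ | $s\ll n^{3/5}$ | yes |
| Sub-exponential tails, general $N$ | $s\ll\min\{n,(nN^2)^{1/5}\}$ | yes |

Our results concern statistical limits. The correction solves a finite convex problem whose size is exponential in $s$.

Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 concludes. The appendices contain the proofs.

## 2 Statistical Learning Framework for the Optimal Value

### 2.1 Model Setup

We use the working model of Ding et al. For characteristics $x\in\mathbb R^d$ and action level $k\in\{1,\dots,L\}$, the value function is
$$Q(x,k)=\psi_0^Tx+\psi_k^Tx=x_{[k]}^T\beta^\star,\qquad \psi_1=0 .$$
Here $\beta^\star=(\psi_0^T,\psi_2^T,\dots,\psi_L^T)^T\in\mathbb R^p$ with $p=dL$, and $x_{[k]}$ is the corresponding regressor. The estimation sample has a fixed design $\check X$, whose rows are the regressors of individuals $X_1,\dots,X_n$ at their assigned levels, and
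$$Y=\check X\beta^\star+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n).$$
The constant $\sigma>0$ is unknown. This is the least squares case of the likelihood in Ding et al.

The testing sample $\mathcal X_1,\dots,\mathcal X_N$ is i.i.d. from an unknown law $F$ and independent of $Y$. We write $Fg$ and $\mathbb P_Ng$ for population and sample means. The target is
$$V=FQ^*,\qquad Q^*(x)=\max_kQ(x,k),$$
and $\pi^*(x)$ is the smallest maximizing level. Put $\ell=\log n$, and let $C_0$ be a fixed large constant. We assume $n/C_0\le N\le n^{C_0}$.

DROVE penalizes the entries of $D\beta$, namely all coefficients and the differences $\psi_{k,j}-\psi_{k+1,j}$ for $k\ge2$. Let $D_{null}$ consist of the rows of $D$ that annihilate $\beta^\star$. Let $\mathcal S$ be its null space, of dimension $s$, where $1\le s=o(n)$.

A *run* is a maximal set of consecutive levels on which the effect of one characteristic keeps the same nonzero value. Thus $s$ counts the runs and the nonzero main effects.

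Let $U_0$ be an orthonormal basis matrix of $\mathcal S$, and suppose that $B=U_0^T\check X^T\check XU_0$ is invertible. Let $\hat\beta^o$ be the least squares estimator on $\mathcal S$. Define
$$z_k(x)=\sqrt2\,\sigma B^{-1/2}U_0^Tx_{[k]},\qquad \theta^\star=\frac{B^{1/2}U_0^T\beta^\star}{\sqrt2\,\sigma},\qquad \hat\theta=\frac{B^{1/2}U_0^T\hat\beta^o}{\sqrt2\,\sigma}.\tag{2.1}$$
Then $Q(x,k)=z_k(x)^T\theta^\star$ and $\hat\theta\sim\mathcal N(\theta^\star,I_s/2)$. For a rule $\pi$, write $z_\pi(x)=z_{\pi(x)}(x)$.

Among levels with the same map $z_k(\cdot)$, we retain only the smallest. The map changes only at an end of a run, so $K\le\min(L,2s+1)$ levels remain. From now on $k$ ranges over these. The *gap* of level $k$ is
$$\Delta_k(x,\theta)=\max_l z_l(x)^T\theta-z_k(x)^T\theta .$$

**Assumption 2.1.** The estimation sample yields a subspace $\hat{\mathcal S}$ with $P(\hat{\mathcal S}=\mathcal S)\to1$.

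**Assumption 2.2.** For a fixed $\alpha\in(0,1]$, some $m=m_n\ge1$ and all $t>0$,
$$P\{0<\Delta_k(\mathcal X,\theta^\star)\le t\text{ for some }k\}\le\omega(t):=\min(1,mt^\alpha).$$

**Assumption 2.3.** There is a known $b=b_n\ge n^{-1/2}$, with $\tau:=b\sqrt s\le1$, such that $\bar z(x)=\max_k\|z_k(x)\|$ satisfies
$$F\bar z^2\le C_0^2\tau^2,\qquad F(\bar z>C_0\tau)\le C_0e^{-\ell^2/C_0}.$$

**Assumption 2.4.**

1. For all $k$, all $r\ge1$ and all $v\in\mathbb R^s$, $\|v^Tz_k(\mathcal X)\|_{L^r}\le C_0rb\|v\|$.
2. For a known integer $q=q_n\ge1$, $P[\#\{k:\Delta_k(\mathcal X,\theta^\star)\le\tau\ell^3\}>q]\le n^{-1/2}$.

**Remark 2.1.** Assumption 2.1 is the selection property that Ding et al. establish for DROVE. It is automatic when the structure is known, and our results are new in that case too. Assumption 2.2 is the usual margin condition and permits exact ties. Its linear version has $\alpha=1$ and bounded $m$.

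**Remark 2.2.** Suppose that $\lambda_{\min}(B)\ge cn$. Then $v^Tz_k(x)=u^Tx$, where $\|u\|\le Cn^{-1/2}\|v\|$ and $u$ is supported on the at most $s$ relevant characteristics. Ding et al. assume that each coordinate of $\mathcal X$ has tail at most $r_0\exp(-r_1t^{r_2})$. This gives Assumption 2.3 with $b=n^{-1/2}\ell^{2/r_2}$ when $s\ll n$. Assumption 2.4(1) also holds if the relevant characteristics form a sub-Gaussian vector, or a log-concave vector with bounded second-moment matrix. For a less well-conditioned design, multiply $b$ by $\{n/\lambda_{\min}(B)\}^{1/2}$.

**Remark 2.3.** Assumption 2.4(2) always holds with $q=K$. A bounded $q$ can also serve when $K$ diverges. This happens if $\tau\ll1$ and, for each fixed $j$, the probability that $j+1$ retained levels have gaps below $t$ is $O(t^j)$.

### 2.2 Value Estimation with a Regret Correction

We fit a preliminary rule, estimate its value, and add an estimate of its regret. Set
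$$\rho=\tau\ell^2,\qquad h=\min(\tau,\,qbs^{1/4}),\qquad H=h\ell^5 .$$
Here $\tau$ is the accuracy of an individual prediction, and $h$ is the finer resolution available after averaging over individuals.

Given a pilot value $\theta_0$, define
$$S(x)=\{k:\Delta_k(x,\theta_0)\le\rho\},\qquad \pi_0(x)=\min S(x),\qquad a_0=\mathbb P_Nz_{\pi_0}.$$
The truncated regret of $\pi_0$ under $\theta$ is $r_\theta(x)=\min\{\Delta_{\pi_0(x)}(x,\theta),2\rho\}$. Let $I_{\theta,t}(x)$ indicate that $n^{-2}<\Delta_k(x,\theta)\le2t$ for some $k$, and put
$$\Gamma_\theta=h\,FI_{\theta,H}+b\,FI_{\theta,\rho}+\tau\sqrt{(s/N)\,FI_{\theta,\rho}}+\tau s/N+b\tau .$$
Let $\hat\Gamma_\theta$ be the same expression with $\mathbb P_N$ in place of $F$. On the grid
$$\Theta=\{\theta\in\theta_0+n^{-5}\mathbb Z^s:\|\theta-\theta_0\|\le2\sqrt{s\ell}\},$$
define
$$\hat T=\arg\min_{T:\mathbb R^s\to\mathbb R}\ \max_{\theta\in\Theta}\ \frac{E_\theta\{T(y)-\mathbb P_Nr_\theta\}^2}{\hat\Gamma_\theta^2}.\tag{2.2}$$
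The expectation $E_\theta$ is over $y\sim\mathcal N(\theta,I_s)$ only.

Problem (2.2) has finitely many states and involves no unknown quantity. Its solution is the Bayes rule for a least favorable prior on $\Theta$ (Ferguson, 1967, Chapter 2). That prior maximizes the Bayes risk, a concave function on a simplex.

**Algorithm (CORE).**

*Step I.* Refit by least squares on $\hat{\mathcal S}$. Form $z_k$ and $\hat\theta$ as in (2.1), using $\hat{\mathcal S}$ and the usual residual estimate $\hat\sigma$. Draw an independent $\xi\sim\mathcal N(0,I_s/2)$.

*Step II.* Take $(\theta_0,y)=(\hat\theta+\xi,\hat\theta-\xi)$ and compute $a_0$ and $\hat T$. Repeat with the two vectors exchanged.

*Step III.* Let $\hat V_1$, $\hat V_2$ and $\hat a$ be the averages over the two passes of $a_0^Ty$, $a_0^Ty+\hat T(y)$ and $a_0$, respectively. The CORE estimator is $\hat V_2$. With $\operatorname{var}_N$ denoting variance under $\mathbb P_N$, set
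$$\hat\varsigma^2=\|\hat a\|^2/2+\operatorname{var}_N\big(\max_kz_k^T\hat\theta\big)/N .$$

Splitting a normal observation by adding and subtracting noise is a known device; see Rasines and Young (2023). The algorithm does not use $m$ or $\alpha$.

## 3 Statistical Properties

### 3.1 Recovery of the Coefficient Structure

Ding et al. require the nonzero entries of $D\beta^\star$ to be of larger order than $\sqrt{s/n}$. When $s\gg n^{1/2}$, this forces $\|\beta^\star\|$ to diverge. A first-order argument in the style of Fan, Xue and Zou (2014) removes the requirement.

**Proposition 3.1.** *Let $p_\lambda$ be the SCAD or MCP penalty, constant on $[c_1\lambda,\infty)$, and suppose that $\max_jn^{-1}\sum_iX_{ij}^2\le C_0$. For a sufficiently large constant $C$, assume that $\lambda\ge C\sqrt{\log(np)/n}$ and that every nonzero entry of $D\beta^\star$ has absolute value at least*
$$c_1\lambda+C\sqrt{\log(np)/\lambda_{\min}(B)}.$$
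*Then, with probability tending to one, $\hat\beta^o$ is a strict local minimizer of $n^{-1}\|Y-\check X\beta\|^2+\sum_jp_\lambda(|(D\beta)_j|)$, and $D\hat\beta^o$ has the same zeros as $D\beta^\star$.*

Like Theorem 3.1 of Ding et al., this concerns one local solution. The results below apply to any selector satisfying Assumption 2.1.

### 3.2 Estimation and Inference for the Optimal Value

Let $a=Fz_{\pi^*}$, and define
$$\Lambda=a^T(\hat\theta-\theta^\star)+(\mathbb P_N-F)Q^*,\qquad \varsigma^2=\operatorname{var}(\Lambda)=\|a\|^2/2+\operatorname{var}(Q^*)/N .$$
The variable $\Lambda$ is the leading error of an oracle that knows both $\mathcal S$ and $\pi^*$. The limit of $n\varsigma^2$, when it exists, is the variance $\sigma_*^2$ in Theorem 3.3 of Ding et al. Put
$$R_1=\tau\,\omega(\tau),\qquad R_2=h\,\omega(h)+\tau\sqrt{\omega(\tau)\,s/N}.$$
We write $\tilde O_p$ for $O_p$ up to a fixed power of $\log n$.

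**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold.*

*(i) We have $\hat V_1-V=\Lambda+\tilde O_p(R_1)$. If the optimal retained level is almost surely unique, the same holds for the plug-in estimator $\mathbb P_N\max_kz_k^T\hat\theta$.*

*(ii) If Assumption 2.4 also holds, then*
$$\hat V_2-V=\Lambda+\tilde O_p(R_2).$$

*(iii) Suppose that $\liminf n\varsigma^2>0$ and $F|Q^*-V|^3=o(\sqrt n)$. Take $j=1$, or take $j=2$ under Assumption 2.4. If $R_j\ll n^{-1/2}$, then $\hat\varsigma/\varsigma\to1$ in probability and*
$$(\hat V_j-V)/\hat\varsigma\xrightarrow{\mathcal D}\mathcal N(0,1).$$

**Remark 3.1.** Apart from Assumption 2.1, $d$ and $L$ enter only through $s,b,m$ and $q$. Take $\alpha=1$ and $b=n^{-1/2+o(1)}$. Even if $m\asymp L$, as a union bound over levels would give, the normal limit for $\hat V_1$ needs only $Ls\ll n^{1/2}$ in place of $Ls^2\ll n^{1/2}$. This compares growth conditions. Our assumptions replace the supplementary regularity conditions of Ding et al.

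**Remark 3.2.** For a fixed rule $\pi$, the estimator $\mathbb P_Nz_\pi^T\hat\theta$ has the analogous linear expansion, with remainder $\{(\mathbb P_N-F)z_\pi\}^T(\hat\theta-\theta^\star)=O_p(\tau/\sqrt N)$. By subtraction, parts (i) and (ii) extend to the value differences in Proposition 3.2 of Ding et al.

### 3.3 Optimality of the Growth Conditions

Let $\sigma=1$, $b=n^{-1/2}$, $q=2$, $L\ge2$ and $d\ge s\asymp n^\delta$, where $0<\delta<1$. Fix a design and a subspace $\mathcal S$, both known to the statistician. Consider the pairs $(\beta^\star,F)$ with this structure that satisfy Assumptions 2.2 and 2.3, together with
$$\min\{|(D\beta^\star)_j|:(D\beta^\star)_j\ne0\}\ge1/2,\qquad C_0^{-1}\le n\varsigma^2\le C_0,\qquad F|Q^*|^3\le C_0 .$$
Let $\mathcal P_1$ contain those for which every coordinate of $\mathcal X$ lies in $[-1,1]$. Let $\mathcal P_2$ contain those that satisfy Assumption 2.4.

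**Theorem 3.2.** *The design and $\mathcal S$ can be chosen so that the following hold.*

*(i) For $j=1,2$ and every $\epsilon>0$,*
$$\liminf_{n\to\infty}\ \inf_{\hat V}\ \sup_{\mathcal P_j}P\{|\hat V-V|\ge n^{-\epsilon}(n^{-1/2}+R_j)\}\ge1/4 ,$$
*where $\hat V$ ranges over all estimators based on both samples.*

*(ii) For some $c>0$ and all large $n$, every data-driven rule $\hat\pi$ satisfies*
$$\sup_{\mathcal P_2}E\{V-FQ(\cdot,\hat\pi)\}\ge cR_1/\log n.$$

Thus $n^{-1/2}+R_j$ is the minimax rate over $\mathcal P_j$, up to a factor $n^{o(1)}$.

**Corollary 3.1.** *Let $s\asymp n^\delta$ with $0<\delta<1$, $m\asymp n^\kappa$, $N\asymp n^\nu$, $b=n^{-1/2+o(1)}$ and $q=n^{o(1)}$. Put*
$$\delta_1^*=\frac{\alpha-2\kappa}{1+\alpha},\qquad \delta_2^*=\min\Big\{2\delta_1^*,\ \frac{\alpha+2\nu-2\kappa}{4+\alpha}\Big\}.$$
*If $\delta<\delta_j^*$, the growth condition in Theorem 3.1(iii) holds. If $\delta>\delta_j^*$, no estimator is root-$n$ consistent uniformly over $\mathcal P_j$.*

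**Remark 3.3.** For $\alpha=1$ and $\kappa=0$, the thresholds are $1/2$ and $\min\{1,(1+2\nu)/5\}$. Between them, the worst-case regret of every learned rule is polynomially larger than the standard error. CORE nevertheless attains the oracle variance.

## 4 Conclusion and Discussion

We have identified the sparsity exponent at which root-$n$ inference on the optimal value ends. Under sub-exponential tails it exceeds the exponent for learning a rule with negligible regret, and unlabeled observations raise it further.

We do not know whether a polynomial-time method attains this threshold. Our proof uses Gaussian errors in an essential way. The logarithmic factors at the boundary and the optimal dependence on a polynomially growing $q$ also remain open.

## Appendix A. Proof of Proposition 3.1

The at most $2p$ entries of $D(\hat\beta^o-\beta^\star)$ are centered normal with variance at most $2\sigma^2/\lambda_{\min}(B)$. With probability tending to one, every entry of $D\hat\beta^o$ outside $D_{null}$ therefore exceeds $c_1\lambda$ in absolute value. The penalty is locally constant at these entries.

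Let $\hat\varepsilon=Y-\check X\hat\beta^o$ and $g=2\check X^T\hat\varepsilon/n$. Since $g\perp\mathcal S$, it vanishes at each nonzero main effect and sums to zero over each run. Summation by parts gives $g=D_{null}^Tu$, where each nonzero entry of $u$ is, up to sign, an entry of $g$ or a partial sum of $g$ along a run.

Each such entry has the form $2n^{-1}\sum_{i\in I}X_{ij}\hat\varepsilon_i$ for a fixed set $I$. It is centered normal with variance at most $4C_0\sigma^2/n$. Hence $\|u\|_\infty\le\lambda/2$ with probability tending to one.

As $p_\lambda'(0+)=\lambda$, a sufficiently small displacement $v$ increases the criterion by at least
$$n^{-1}\|\check Xv\|^2+(\lambda/4)\|D_{null}v\|_1 .$$
This is positive for $v\ne0$ because $B$ is invertible. ∎

## Appendix B. Preliminaries and Proof of Theorem 3.1(i)

Constants $c,C>0$ may change between lines, and $n$ is large. We write $A\lesssim A'$ for $A\le C\ell^CA'$. A quantity is *negligible* if it is $O(n^{-M})$ for every fixed $M$.

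The function $\omega$ is nondecreasing, $\omega(t)/t$ is nonincreasing, and $\omega(t)\ge t$ on $[0,1]$. Also $b\le h\le\tau$ and $b\tau\le h^2$. Consequently,
$$n^{-1}\le b\tau\le b\,\omega(\tau)\le h\,\omega(h)\le R_1,\qquad \tau/\sqrt N\le Cb\tau,\qquad s/N\le C\tau^2\le C\omega(\tau).\tag{B.1}$$

**Reduction to known $\mathcal S$ and $\sigma$.** By Assumption 2.1, it suffices to study the algorithm run with $\mathcal S$. Then $\hat\sigma$ is independent of $\hat\beta^o$. Since $s=o(n)$, we have $|\hat\sigma^2/\sigma^2-1|\le(ns)^{-1/4}$ with probability tending to one. Condition on such a value of $\hat\sigma$.

The normal laws with a common mean and covariances $\sigma^2B^{-1}$ and $\hat\sigma^2B^{-1}$ have Kullback–Leibler divergence $O(\sqrt{s/n})$. By Pinsker's inequality, treating $\hat\sigma$ as the true noise level changes probabilities by $o(1)$, uniformly. It leaves $\Lambda$ unchanged as a function of the data and multiplies $\varsigma$ by $1+o(1)$. The assumptions continue to hold after doubling $C_0$.

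We may therefore take $\hat\sigma=\sigma$. In each pass, $\theta_0$ and $y$ are then independent $\mathcal N(\theta^\star,I_s)$ vectors, independent of the testing sample.

**The basic identity.** Since $a_0^T\theta^\star=\mathbb P_NQ^*-\mathbb P_N\Delta_{\pi_0}(\cdot,\theta^\star)$,
$$a_0^Ty-V=a^T(y-\theta^\star)+(\mathbb P_N-F)Q^*+(a_0-a)^T(y-\theta^\star)-\mathbb P_N\Delta_{\pi_0}(\cdot,\theta^\star).\tag{B.2}$$
The first two terms average to $\Lambda$ over the two passes. By independence, the third is $O_p(\|a_0-a\|)$.

Call $x$ *$\theta$-typical* if $\max_k|z_k(x)^T(\theta-\theta_0)|\le\rho/4$. At such a point the gaps under $\theta$ and $\theta_0$ differ by at most $\rho/2$, so
$$\{k:\Delta_k(x,\theta)=0\}\subseteq S(x)\subseteq\{k:\Delta_k(x,\theta)\le3\rho/2\}.\tag{B.3}$$
In particular, at a $\theta^\star$-typical point, $\pi_0=\pi^*$ unless some true gap lies in $(0,2\rho]$.

**Proof of (i).** Assumption 2.3, the normal tail bound and a union bound show that, with probability tending to one, all testing points are $\theta^\star$-typical and satisfy $\bar z\le C_0\tau$. Assumption 2.2 and Markov's inequality then give $\mathbb P_N1\{\pi_0\ne\pi^*\}=O_p(\omega(2\rho))$. By (B.3), the last term in (B.2) is $\tilde O_p(R_1)$. Moreover,
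$$\|a_0-a\|\le2C_0\tau\,\mathbb P_N1\{\pi_0\ne\pi^*\}+\|(\mathbb P_N-F)z_{\pi^*}\|=\tilde O_p(R_1+\tau/\sqrt N).$$
The expansion for $\hat V_1$ follows from (B.1).

In the same way, with probability tending to one,
$$\max_{i\le N}\max_k|z_k(\mathcal X_i)^T(\hat\theta-\theta^\star)|\le\rho/4 .\tag{B.4}$$
At each testing point, $\max_kz_k^T\hat\theta-z_{\pi^*}^T\hat\theta$ then lies in $[0,\rho/2]$. Under uniqueness, it vanishes unless a true gap lies in $(0,\rho/2]$. Its sample mean is thus $\tilde O_p(R_1)$. Finally, $\mathbb P_Nz_{\pi^*}^T\hat\theta-V=\Lambda+O_p(\tau/\sqrt N)$. ∎

## Appendix C. Proof of Theorem 3.1(ii) and (iii)

We first construct an accurate estimator of the regret that is allowed to use $F$. We then show that it is a good candidate in (2.2). The minimizer $\hat T$ inherits its accuracy without using $F$.

### C.1 Two Analytic Lemmas

Both lemmas use classical constructions. The product in the first goes back to Ingham (1934). The second is the unbiased estimation formula credited in Section 1.

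**Lemma C.1.** *There is a smooth even probability density $\varphi$ with $|\varphi^{(j)}(t)|\le Ce^{-c\sqrt{|t|}}$ for all $j\ge0$ and $t\in\mathbb R$. The constants do not depend on $j$.*

*Proof.* Write $\operatorname{sinc}t=\frac12\int_{-1}^1e^{iut}du$. By integration by parts, this function and all its derivatives are bounded by $\min(1,2/|t|)$. Let $\varphi$ be proportional to $\prod_{k\ge1}\operatorname{sinc}^2\{t/(4k^2)\}$. The product converges locally uniformly on $\mathbb C$. Since $\sum_k2/(4k^2)<1$, Leibniz's rule gives
$$|\varphi^{(j)}(t)|\le C\prod_{k\ge1}\min(1,8k^2/|t|)^2 .$$
Every factor with $k\le\sqrt{|t|}/4$ is at most $1/4$. ∎

**Lemma C.2.** *Let $f:\mathbb R^s\to\mathbb R$ be smooth. Suppose that, for some finite $M$, all partial derivatives of each order $j\ge1$ are bounded by $M^j$. Then there is a function $T$ such that, for every $\theta$,*
$$E_\theta T(y)=f(\theta),\qquad \operatorname{var}_\theta T(y)=\sum_{j\ge1}\|\nabla^jf(\theta)\|^2/j!,$$
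*where tensors carry the Hilbert–Schmidt norm.*

*Proof.* The Taylor series of $f$ converges everywhere and extends $f$ to an entire function of exponential growth. Put $T(y)=Ef(y+iZ)$ with $Z\sim\mathcal N(0,I_s)$. For a multi-index $\mathbf j$, $E(u+iZ)^{\mathbf j}$ is the Hermite polynomial $\mathrm{He}_{\mathbf j}(u)$. Dominated convergence gives
$$T(\theta+u)=\sum_{\mathbf j}\partial^{\mathbf j}f(\theta)\,\mathrm{He}_{\mathbf j}(u)/\mathbf j! .$$
Under the standard normal law these polynomials are orthogonal, with squared norms $\mathbf j!$. The series converges in $L^2$, and both formulas follow. ∎

### C.2 Estimating the Regret When $F$ Is Known

Condition on a pilot with $\|\theta_0-\theta^\star\|\le\sqrt{s\ell}$. This event has probability at least $1-1/\ell$.

By Assumption 2.4(1), for each $\theta\in\Theta\cup\{\theta^\star\}$, the points that are not $\theta$-typical have $F$-measure at most $CKe^{-c\ell^{3/2}}$. This is negligible. At $\theta$-typical points, (B.3) gives
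$$r_\theta=\Delta_{\pi_0}(\cdot,\theta)\le2\rho I_{\theta,\rho}+n^{-2}.\tag{C.1}$$

For any rules $\pi,\pi'$ and any event $\mathcal E$, we also have
$$\|F\{1_{\mathcal E}(z_\pi-z_{\pi'})\}\|\le C\ell b\,\{F(\mathcal E\cap\{\pi\ne\pi'\})+n^{-2}\}.\tag{C.2}$$
Indeed, for a unit vector $v$, the $L^\ell$ norm of $\max_k|v^Tz_k|$ is at most $K^{1/\ell}C_0\ell b\le C\ell b$. Now apply Hölder's inequality and the bound $t^{1-1/\ell}\le e^2(t+n^{-2})$.

**Lemma C.3.** *There is a function $T_F$, depending on $F$ and $\theta_0$ but not on the testing sample, such that*
$$E_\theta\{T_F(y)-Fr_\theta\}^2\lesssim\Gamma_\theta^2\qquad\text{for all }\theta\in\Theta .$$

*Proof.* If $h=\tau$, then $H\ge\rho$ and $T_F=0$ works by (C.1). Assume therefore that $h=qbs^{1/4}$, so that $h^2=q^2b\tau$. Put $\eta=h\ell^2$ and
$$\mathcal E=\{x:|S(x)|\le q,\ \bar z(x)\le C_0\tau\}.$$
By (B.3) and Assumptions 2.3 and 2.4(2), $F(\mathcal E^c)\le2n^{-1/2}$.

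*Step 1: a smooth version of the regret.* For $x\in\mathcal E$ and $u\in\mathbb R^{S(x)}$, define
$$k(u)=\min\{k\in S(x):u_k\ge\max_lu_l-H\},\qquad g_x(u)=u_{k(u)}-u_{\pi_0(x)}.$$
Let $\varphi^\otimes$ be the product density on $\mathbb R^{S(x)}$ formed from Lemma C.1. Let $Z_x$ be the matrix with rows $z_k(x)^T$, $k\in S(x)$. Set
$$G_x(u)=\int g_x(u+\eta t)\varphi^\otimes(t)\,dt,\qquad f(\theta)=\int_{\mathcal E}G_x(Z_x\theta)\,dF(x).$$

Fix any $\theta\in\mathbb R^s$. Write $u=Z_x\theta$, $k_*=k(u)$ and $e_x(v)=(u+v)_{k(u+v)}-(u+v)_{k_*}$. Since $\varphi$ has mean zero,
$$G_x(u+v)=(u+v)_{k_*}-(u+v)_{\pi_0}+\bar e_x(v),\qquad \bar e_x(v)=\int e_x(v+\eta t)\varphi^\otimes(t)\,dt.\tag{C.3}$$

Both terms defining $e_x(v)$ lie between $\max_l(u+v)_l-H-2\|v\|_\infty$ and $\max_l(u+v)_l$. Hence $|e_x(v)|\le H+2\|v\|_\infty$.

Suppose that $x$ is $\theta$-typical and $I_{\theta,H}(x)=0$. By (B.3), the differences $\max_lu_l-u_k$ equal the gaps under $\theta$. Each is at most $n^{-2}$ or greater than $2H$. Therefore $k(u+v)=k_*$, and $e_x(v)=0$, whenever $\|v\|_\infty\le H/4$. Put $\gamma(x)=n^{-2}$ at all $\theta$-typical points with $I_{\theta,H}=0$, and $\gamma(x)=1$ elsewhere.

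We claim that, for $x\in\mathcal E$ and all $j\ge0$,
$$|\partial_{k_1}\cdots\partial_{k_j}\bar e_x(0)|\le CH(C/\eta)^j\gamma(x).\tag{C.4}$$
The left side is at most $\eta^{-j}\int|e_x(\eta t)|\,|\partial_{k_1}\cdots\partial_{k_j}\varphi^\otimes(t)|\,dt$. By Lemma C.1, the differentiated kernel is bounded by $C^j$ times a product probability density, each of whose marginal densities is at most $Ce^{-c\sqrt{|t|}}$.

There are at most $K$ coordinates. Under this product density, the mean of $(1+\|t\|_\infty)1\{\|t\|_\infty>\ell^3/4\}$ is therefore negligible, uniformly in $j$. Since $H=\eta\ell^3$, the two properties of $e_x$ prove (C.4).

The bound with $\gamma\le1$ holds at every $\theta$. We may thus differentiate under the integral defining $f$, and Lemma C.2 applies. Let $T_F$ be the resulting unbiased estimator of $f$. For the remaining steps take $\theta\in\Theta$, so that
$$n^{-2}\le\bar\gamma:=F\gamma\le FI_{\theta,H}+2n^{-2}.$$

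*Step 2: bias.* At a $\theta$-typical point of $\mathcal E$, (C.1) and (C.3) give
$$G_x(u)-r_\theta(x)=\bar e_x(0)-\Delta_{k_*}(x,\theta),\qquad 0\le\Delta_{k_*}(x,\theta)\le HI_{\theta,H}(x)+n^{-2}.$$
The other points of $\mathcal E$ have negligible mass. On them, $|G_x(u)|\le\rho+2C_0\tau\|\theta-\theta_0\|+CH\le n$. On $\mathcal E^c$ we use $r_\theta\le2\rho$. Altogether,
$$|f(\theta)-Fr_\theta|\le CH\bar\gamma+4\rho n^{-1/2}+2n^{-2}\lesssim\Gamma_\theta .$$

*Step 3: variance.* By (C.3),
$$f(\theta+v)=F\{1_{\mathcal E}(z_{k_*}-z_{\pi_0})\}^T(\theta+v)+f_1(v),\qquad f_1(v)=\int_{\mathcal E}\bar e_x(Z_xv)\,dF(x).$$
Because $\pi_0=\min S$, at a $\theta$-typical point $k_*\ne\pi_0$ implies $H<\Delta_{\pi_0}(x,\theta)\le3\rho/2$. In that case $I_{\theta,\rho}(x)=1$. By (C.2), the gradient of the linear term has norm $\lesssim b(FI_{\theta,\rho}+n^{-2})\lesssim\Gamma_\theta$.

For $f_1$, take independent $\mathcal X,\mathcal X'\sim F$ and put
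$$\Omega=1_{\mathcal E}(\mathcal X')\max_{k,l}|z_k(\mathcal X)^Tz_l(\mathcal X')|.$$
The tensor $\nabla^jf_1(0)$ is the $F$-integral over $\mathcal E$ of a sum of at most $q^j$ terms
$$\partial_{k_1}\cdots\partial_{k_j}\bar e_x(0)\;z_{k_1}(x)\otimes\cdots\otimes z_{k_j}(x).$$
Writing its squared norm as a double integral and using (C.4), we obtain
$$\|\nabla^jf_1(0)\|^2\le CH^2(Cq/\eta)^{2j}\,E\{\gamma(\mathcal X)\gamma(\mathcal X')\Omega^j\},\qquad j\ge1 .$$

Conditioning on $\mathcal X'$ in Assumption 2.4(1) gives
$$\|\Omega\|_{L^{j\ell}}\le K^{2/(j\ell)}C_0^2j\ell b\tau\le Cj\ell b\tau.$$
By Hölder's inequality and $\gamma\le1$, the expectation above is at most
$$\bar\gamma^{2-2/\ell}(Cj\ell b\tau)^j\le e^4\bar\gamma^2(Cj\ell b\tau)^j .$$
Finally, $j^j\le e^jj!$ and $q^2\ell b\tau/\eta^2=\ell^{-3}$. Hence
$$\sum_{j\ge1}\frac{\|\nabla^jf_1(0)\|^2}{j!}\le CH^2\bar\gamma^2\sum_{j\ge1}(C\ell^{-3})^j\lesssim\Gamma_\theta^2 .$$
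Together with the bound on the linear term, Lemma C.2 gives $\operatorname{var}_\theta T_F\lesssim\Gamma_\theta^2$. ∎

### C.3 Proof of Part (ii)

We have $\log|\Theta|\le Cs\ell$. By Bernstein's inequality and a union bound, with probability tending to one, the following hold for all $\theta\in\Theta$ and $t\in\{H,\rho\}$:
$$|(\mathbb P_N-F)I_{\theta,t}|\le\tfrac12FI_{\theta,t}+Cs\ell/N,$$
$$|(\mathbb P_N-F)r_\theta|\le C\sqrt{(Fr_\theta^2)s\ell/N}+C\rho s\ell/N\lesssim\Gamma_\theta .$$
The last step uses (C.1). Since $b,h\le\tau$, the first display gives $\hat\Gamma_\theta\lesssim\Gamma_\theta\lesssim\hat\Gamma_\theta$.

On this event, Lemma C.3 shows that the objective in (2.2) is $\lesssim1$ at $T_F$. It is no larger at $\hat T$. Therefore
$$E_\theta\{\hat T(y)-\mathbb P_Nr_\theta\}^2\lesssim\Gamma_\theta^2\qquad\text{for all }\theta\in\Theta.\tag{C.5}$$

Choose $\bar\theta\in\Theta$ with $\|\bar\theta-\theta^\star\|\le n^{-4}$. Where $\bar z\le C_0\tau$, the gaps under $\bar\theta$ and $\theta^\star$ differ by at most $n^{-3}$. Hence, for $t\in\{H,\rho\}$, $FI_{\bar\theta,t}$ is at most $\omega(3t)$ plus a negligible term. By (B.1), $\Gamma_{\bar\theta}\lesssim R_2$.

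With probability tending to one, all testing points are $\theta^\star$-typical and satisfy $\bar z\le C_0\tau$. In that case
$$|\mathbb P_Nr_{\bar\theta}-\mathbb P_N\Delta_{\pi_0}(\cdot,\theta^\star)|\le n^{-3}.$$
The laws $\mathcal N(\bar\theta,I_s)$ and $\mathcal N(\theta^\star,I_s)$ are within $n^{-4}$ in total variation, and $y$ is independent of $\hat T$. Markov's inequality applied to (C.5) gives
$$\hat T(y)-\mathbb P_N\Delta_{\pi_0}(\cdot,\theta^\star)=\tilde O_p(R_2).$$

Lastly, (B.3), (C.2) and Assumptions 2.2 and 2.3 yield
$$\|a_0-a\|\le\|(\mathbb P_N-F)z_{\pi_0}\|+\|F(z_{\pi_0}-z_{\pi^*})\|=\tilde O_p\{\tau/\sqrt N+b\,\omega(\tau)\}=\tilde O_p(R_2).$$
Insert these two bounds in (B.2) and average over the passes. ∎

### C.4 Proof of Part (iii)

The first term of $\Lambda$ is normal and independent of the second. The Lyapunov ratio for the second term is $F|Q^*-V|^3/(N^2\varsigma^3)$, which tends to zero. Hence $\Lambda/\varsigma$ is asymptotically standard normal. By parts (i) and (ii), so is $(\hat V_j-V)/\varsigma$.

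In the formula for $\hat\varsigma$, replace $\hat a$ by $a$ and $\max_kz_k^T\hat\theta$ by $Q^*$. By (B.4) and the triangle inequality, with probability tending to one this changes $\hat\varsigma$ by at most
$$\|\hat a-a\|+\rho/\sqrt N=\tilde O_p(R_j)=o_p(\varsigma).$$

For independent centered variables, $E|\sum_i\zeta_i|^{3/2}\le2\sum_iE|\zeta_i|^{3/2}$ (von Bahr and Esseen, 1965). Thus
$$E|(\mathbb P_N-F)(Q^*-V)^2|^{3/2}\le CN^{-1/2}F|Q^*-V|^3=o\{(N\varsigma^2)^{3/2}\}.$$
Also $(\mathbb P_NQ^*-V)^2=O_p(\varsigma^2)$. It follows that $\operatorname{var}_N(Q^*)-\operatorname{var}(Q^*)=o_p(N\varsigma^2)$, and $\hat\varsigma/\varsigma\to1$ in probability. ∎

## Appendix D. Proofs of Theorem 3.2 and Corollary 3.1

We use the method of two priors (Tsybakov, 2009, Section 2.7.4). Suppose that the values of $V$ under two priors lie, with probability tending to one, in half-lines separated by $2t$. Suppose also that the two data distributions are within $0.45$ in total variation. Then every estimator has error at least $t$ with worst-case probability at least $0.275-o(1)$.

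### D.1 A Common Submodel

Take $\psi_0=0$ and $\psi_2=\dots=\psi_L=\psi$, supported on the first $s$ coordinates. Choose the design so that, on these coordinates, the individuals assigned to levels $k\ge2$ have Gram matrix $nI_s$. Then $K=2$, $z_1=0$ and $z_2(x)=\sqrt{2/n}\,(x_1,\dots,x_s)^T$.

Let $J$ be a power of two with $s/8\le J\le(s-1)/2$, and put $\tau_0=\sqrt{J/n}\asymp\tau$. For $U\in\mathbb R$ and $W,\vartheta\in\mathbb R^J$, set
$$\mathcal X=(U,W,-W,0,\dots,0),\qquad \psi=(1,\mathbf 1+\vartheta,\mathbf 1,1,\dots,1,0,\dots,0),$$
with exactly $s$ nonzero entries in $\psi$. Repeating $W$ serves only to keep all nonzero coefficients large. We have $V=E(U+W^T\vartheta)_+$, and the estimation sample reduces by sufficiency to $\hat\vartheta\sim\mathcal N(\vartheta,I_J/n)$.

For the term $n^{-1/2}$, take $(U,W)=(1,e_1)$ deterministically, with $e_1$ the first unit vector. Compare $\vartheta=0$ with $\vartheta=n^{-1/2}e_1$. The values differ by $n^{-1/2}$, and the total variation distance is below $0.4$. Both pairs belong to $\mathcal P_1\cap\mathcal P_2$.

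In the other constructions we choose a width $w=o(1)$ and put $\mu=\omega(w)/2$. With probability $1-\mu$, let $(U,W)=(1,0)$. With probability $\mu$, draw $(U,W)$ from a *boundary law*, under which $|U|\le w$ and the conditional density of $U$ given $W$ is at most $1/w$. For $t<1$,
$$P(|U+W^T\vartheta|\le t)\le\mu\min(1,2t/w)\le\omega(t),$$
so Assumption 2.2 holds.

Under each boundary law, $W$ will be either standard normal or a sign vector with $EWW^T=I_J$, and we will have $\|\vartheta\|\to0$. Assumption 2.3 and the bounds on the signals and on $F|Q^*|^3$ follow directly. The second-moment matrix of $\mathcal X$ is bounded, which gives $n\varsigma^2\le C_0$. The atom at $(1,0)$ gives $n\varsigma^2\ge C_0^{-1}$. Thus the sign case lies in $\mathcal P_1$, and the normal case lies in $\mathcal P_2$.

Fix $\epsilon>0$ and an integer $k_0\ge2/\epsilon$. For $j=1,2$, let $\chi_j$ be the residual of $t_+^j$ after projection in $L^2[-1,1]$ onto the polynomials of degree at most $k_0$. Scale it to have supremum norm one, and extend it by zero. Then
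$$\int t^i\chi_j(t)\,dt=0\quad(0\le i\le k_0),\qquad \int t_+^j\chi_j(t)\,dt>0 .$$
Constants below may depend on $k_0$.

### D.2 The Term $R_1$ over $\mathcal P_1$

Let $w=\tau_0n^{-\epsilon}$. Under the boundary law, let $U$ be uniform on $[-w,0]$. Independently, let $W$ be a uniformly chosen row of a $J\times J$ Hadamard matrix $\mathbf M$.

Define two priors by $\mathbf M\vartheta=w\zeta$, where the $\zeta_j$ are i.i.d. on $[-1,1]$ with density $(1+\chi_2)/2$ or $(1-\chi_2)/2$. Then $\|\vartheta\|\le w$ and
$$V=1-\mu+\frac{\mu w}{2J}\sum_{j=1}^J(\zeta_j)_+^2 .$$
By the law of large numbers, the values under the two priors are separated by $c\mu w\ge cn^{-2\epsilon}R_1$ with probability tending to one.

The coordinates of $\mathbf M\hat\vartheta/\tau_0$ are independent and have the form $n^{-\epsilon}\zeta_j+\mathcal N(0,1)$. The two laws of $\zeta_j$ share their first $k_0$ moments. Taylor expansion of the normal density in $L^1$ bounds the total variation distance for one coordinate by $Cn^{-\epsilon(k_0+1)}$. The distance for all coordinates is $O(Jn^{-2})=o(1)$. The testing sample has the same law under both priors.

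### D.3 The Term $h\,\omega(h)$ over $\mathcal P_2$

Let $w=J^{1/4}n^{-1/2}\asymp h$. Under the boundary law, let $U$ be uniform on $[-w,w]$ and independent of $W\sim\mathcal N(0,I_J)$. Compare $\vartheta=0$ with the uniform prior on $\{\pm w/\sqrt J\}^J$, as in classical signal detection.

Under the second prior, $W^T\vartheta\sim\mathcal N(0,w^2)$ for every $\vartheta$. By scaling and strict Jensen's inequality, the two values differ by $c\mu w\asymp h\,\omega(h)$. The chi-square divergence is
$$\cosh^J(J^{-1/2})-1\le e^{1/2}-1,$$
so the total variation distance is below $0.45$.

### D.4 The Term $\tau\sqrt{\omega(\tau)s/N}$ over $\mathcal P_2$

We hide a perturbation of $F$ along the unknown decision boundary. Perturbations with matching moments in a hidden direction were used for other problems by Diakonikolas, Kane and Stewart (2017) and Niles-Weed and Rigollet (2022). Here the outcomes already reveal the direction to accuracy $\tau$, so we place the perturbation on a slightly finer scale.

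Put
$$w=\tau_0\ell,\qquad \eta=\tau_0n^{-\epsilon},\qquad \gamma^2=\frac{s}{N\omega(\tau)} .$$
By (B.1), $\gamma^2\le C\tau\to0$. Under both priors, $\vartheta$ is uniform on $\{\pm n^{-1/2}\}^J$, so $\|\vartheta\|=\tau_0$.

Under the first prior, the boundary law has $U$ uniform on $[-w,w]$ and independent of $W\sim\mathcal N(0,I_J)$. Call the resulting testing law $F_0$. Under the second, the testing law has density $1+g_\vartheta$ with respect to $F_0$, where
$$g_\vartheta(U,W)=\gamma\,\chi_1\Big(\frac{U+W^T\vartheta}{\eta}\Big)1\{|W^T\vartheta|\le w/2\}.$$
This function is supported in $|U|\le w$, is bounded by one, and integrates to zero in $U$. It therefore defines a valid boundary law and leaves the law of $W$ unchanged.

Under each prior, $V$ is constant. The two constants differ by
$$\frac{\mu\gamma\eta^2}{2w}\,P\{|\mathcal N(0,1)|\le\ell/2\}\int t_+\chi_1(t)\,dt\ \ge\ \frac{cn^{-2\epsilon}}{\ell}\,\tau\sqrt{\omega(\tau)s/N}.$$

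It remains to compare the data distributions. Their likelihood ratio is the posterior mean of $\prod_i\{1+g_\vartheta(\mathcal X_i)\}$ given $\hat\vartheta$. Let $\vartheta,\vartheta'$ be conditionally independent draws from that posterior. The second moment of the likelihood ratio is
$$E\{1+F_0(g_\vartheta g_{\vartheta'})\}^N\le E\exp\{NF_0(g_\vartheta g_{\vartheta'})\}.\tag{D.1}$$

The pairs $(\vartheta_j,\vartheta_j')$ are i.i.d. Their entries disagree with a positive probability that does not depend on $n$, because $\sqrt n\hat\vartheta_j$ is a sign plus standard normal noise. By Hoeffding's inequality,
$$P(\|\vartheta-\vartheta'\|<c\tau_0)\le e^{-cJ}.\tag{D.2}$$

Let $\Xi(t)=\int\chi_1(u)\chi_1(u+t)\,du$. Integrating over $U$ gives
$$NF_0(g_\vartheta g_{\vartheta'})=\frac{N\mu\gamma^2\eta}{2w}\,E_W\Big[\Xi\Big(\frac{W^T(\vartheta-\vartheta')}{\eta}\Big)1\{|W^T\vartheta|\vee|W^T\vartheta'|\le w/2\}\Big].\tag{D.3}$$
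Since $\omega(w)\le\ell\,\omega(\tau)$, the prefactor is at most $sn^{-\epsilon}/4$. As $|\Xi|\le2$, expression (D.3) never exceeds $sn^{-\epsilon}$.

Now suppose that $\|\vartheta-\vartheta'\|\ge c\tau_0$. Removing the indicator changes (D.3) by a negligible amount. The function $\Xi$ is supported on $[-2,2]$ and is orthogonal to polynomials of degree at most $k_0$. Taylor expansion of the normal density therefore gives $|E\,\Xi(tZ)|\le Ct^{-k_0-2}$ for standard normal $Z$. Here $t=\|\vartheta-\vartheta'\|/\eta\ge cn^\epsilon$, so (D.3) is $O(sn^{-2})=o(1)$.

By (D.2), the right side of (D.1) is at most $e^{o(1)}+\exp(sn^{-\epsilon}-cJ)=1+o(1)$. The total variation distance thus tends to zero.

Since $\epsilon$ is arbitrary, Sections D.1–D.4 prove Theorem 3.2(i). ∎

### D.5 Proof of Theorem 3.2(ii)

Use the first prior in Section D.4. When $-U$ lies between $W^T\vartheta$ and $W^T\vartheta'$, any action is wrong under one of the two parameters. Integrating the smaller loss over this interval shows that the two regrets of any rule sum to at least
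$$\frac{\mu}{8w}E_W\big[\{W^T(\vartheta-\vartheta')\}^2\,1\{|W^T\vartheta|\vee|W^T\vartheta'|\le w\}\big].$$
When $\|\vartheta-\vartheta'\|\ge c\tau_0$, this is at least $c\mu\tau_0^2/w\ge cR_1/\ell$. Under this prior the testing sample is independent of the parameter, so each of $\vartheta$ and $\vartheta'$ has the correct joint law with the data. The Bayes regret is therefore half the expected sum, and (D.2) completes the proof. ∎

### D.6 Proof of Corollary 3.1

Up to factors $n^{o(1)}$, we have $\tau=n^{(\delta-1)/2}$ and $h=n^{\delta/4-1/2}$. The three conditions
$$m\tau^{1+\alpha}\ll n^{-1/2},\qquad mh^{1+\alpha}\ll n^{-1/2},\qquad \tau\sqrt{m\tau^\alpha s/N}\ll n^{-1/2}$$
are equivalent to $\delta<\delta_1^*$, $\delta<2\delta_1^*$ and $(4+\alpha)\delta<\alpha+2\nu-2\kappa$, respectively. This proves the first claim.

For the converse, we check that truncating $\omega$ at one has no effect. In the first two conditions this follows from $\tau,h\gg n^{-1/2}$. The third is needed only when $\delta\le2\delta_1^*$. In that case, with $b=n^{-1/2}$ and $q=2$, we have $m\tau^\alpha\le\sqrt n\,mh^{1+\alpha}=O(1)$. Thus $\delta>\delta_j^*$ implies $R_j\gg n^{-1/2}$, and Theorem 3.2(i) applies. ∎

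## References

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 1012–1041.

Chen, X., Chen, Z. and Gao, W. Y. (2025). Inference on welfare and value functionals under optimal treatment assignment. arXiv:2510.25607.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proceedings of FOCS*.

Ding, Y., Li, Y. and Song, R. (2022). Statistical learning for individualized asset allocation. arXiv:2201.07998.

Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *Annals of Statistics*, 42, 819–849.

Ferguson, T. S. (1967). *Mathematical Statistics: A Decision Theoretic Approach*. Academic Press.

Ingham, A. E. (1934). A note on Fourier transforms. *Journal of the London Mathematical Society*, 9, 29–32.

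Kolmogorov, A. N. (1950). Unbiased estimates. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 14, 303–326.

Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 57. arXiv:1810.02767.

Kong, W., Valiant, G. and Brunskill, E. (2020). Sublinear optimal policy value estimation in contextual bandits. *Proceedings of AISTATS*. arXiv:1912.06111.

Lee, J. N., Kong, W., Pacchiano, A., Muthukumar, V. and Brunskill, E. (2023). Estimating optimal policy value in general linear contextual bandits. arXiv:2302.09451.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 221–253.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics*, 44, 713–742.

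Niles-Weed, J. and Rigollet, P. (2022). Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 28, 2663–2688.

Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. *Biometrika*, 110, 597–614.

Shi, C., Lu, W. and Song, R. (2020). Breaking the curse of nonregularity with subagging: inference of the mean outcome under optimal treatment regimes. *Journal of Machine Learning Research*, 21(176), 1–67.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods*, 18, 4335–4358.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36, 299–303.

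Whitehouse, J., Chen, Q., Austern, M. and Syrgkanis, V. (2026). Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780, revised version.

Zhou, F. and Li, P. (2019). A Fourier analytical approach to estimation of smooth functions in Gaussian shift model. arXiv:1911.02010.

Zhu, W., Zeng, D. and Song, R. (2019). Proper inference for value function in high-dimensional Q-learning for dynamic treatment regimes. *Journal of the American Statistical Association*, 114, 1404–1417.
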